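# Small noise may destroy alignment forever in the high-speed periodic Vicsek model

Claude

*Autonomous unpublished manuscript*

***Abstract.*** Chen proved that the original Vicsek model with $n$ agents returns to order infinitely often when the noise amplitude $\eta$ exceeds $\pi/2-\pi/n$, and conjectured that every $\eta>0$ suffices. We disprove this conjecture under periodic boundary conditions, for identical agents with reciprocal, equally weighted interactions. The counterexample requires high speed: the box is fixed, $n$ is large and odd, and the speed is proportional to $n$. If $\eta$ is at most a small multiple of $1/n$, there is an open set of states from which the order parameter remains $O(1/n)$ forever, for every realization of the noise. If also the box is large enough and $\eta$ is of exact order $1/n$, then from every initial state the headings almost surely lie in a common open half-circle only finitely many times. Raising $\eta$ to a large multiple of $n^{-1/2}$ makes nearly perfect order recur almost surely. Thus, in a finite system, the probability of recurrent order passes from zero to one as the noise increases. The proof constructs a configuration in which one agent, obeying only the Vicsek rule, measures and corrects the errors of all the others.

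## 1 Introduction

In the Vicsek model, "probabilities to transit from one stable configuration to another, although minuscule, cannot vanish" [1]. This remark from a recent numerical study expresses a common expectation: a finite noisy flock cannot be held in one pattern forever. The expectation is natural for Gaussian noise. However, the model of Vicsek *et al.* [2] has bounded noise, and it is not clear whether small perturbations can always accumulate against the alignment rule.

Much of the rigorous theory omits the noise. Jadbabaie *et al.* [3] proved consensus for a linearized rule under a connectivity assumption, and later works replaced that assumption by conditions on the parameters and random initial states [4, 5]. Chen [6] kept the noise and treated it as a control input. He showed that the linearized model returns to order infinitely often for every amplitude $\eta>0$. For the original rule he obtained this when $\eta>\pi/2-\pi/n$, and conjectured that the restriction can be removed under both open and periodic boundary conditions [6, Sections 4–6]. Su, Yu and Chen [7] later studied synchronization in mean under small noise, again for the linearized rule. The original rule is harder because it obeys a maximum principle only when the headings lie in a half-circle.

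This paper shows that the periodic conjecture is false. Let $r$ be the interaction radius, $L$ the side of the box, and $v$ the speed. Let $c>0$ be a small absolute constant and fix $\kappa\in(0,c)$. We take $L\ge 11r$, a sufficiently large odd $n$, and $\kappa n\le v/r\le cn$. There are three contributions.

First, for $\eta\le c/n$ we construct an open set of states from which the order parameter stays $O(1/n)$, even if an adversary chooses the noise (Theorem 4.2). The neighbor graph is nevertheless connected at least once in every three steps.

Second, the noise itself can assemble these states from any aligned flock. If $L/r$ is large enough and $\kappa/n\le\eta\le c/n$, then from **every** initial state the headings almost surely lie in an open half-circle only finitely many times (Theorem 5.2).

Third, if $\eta\ge C\sqrt{r/v}$, where $C$ depends only on $L/r$, then arbitrarily precise order almost surely recurs (Theorem 5.3). The same finite system therefore has two different long-time regimes, and recurrent order belongs to the larger noise.

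High speed is essential to our construction: each agent crosses the box many times in one step. We do not settle the conjecture for open boundaries or for $v<L$, and our results do not cover the parameters simulated in [1, 2].

The passage from control to probability follows Chen [6]. The view of opinion and flocking dynamics as computation was developed by Chazelle [8]. The idea of defeating noise by a structure that repairs itself comes from reliable cellular automata, as in Gács [9]. Those works are free to design the local rule. Here the rule is given, and the agents have no state except position and heading.

Section 2 gives the model. Section 3 reduces its analysis to the design of a finite program, and Section 4 constructs a program that corrects the noise. Section 5 treats arbitrary initial states, and Section 6 concludes. Three proofs are deferred to the appendices.

## 2 Model and Definitions

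### 2.1 The Original Vicsek Model

Identify the plane with $\mathbb C$, and put $\langle x,y\rangle=\operatorname{Re}(x\bar y)$. Write $\operatorname{dir}x=x/|x|$, with $\operatorname{dir}0=1$. Agent $j$ has a position $x_j(t)$ in the torus $\mathbb T=\mathbb C/L\mathbb Z[i]$ and a heading $s_j(t)=e^{i\theta_j(t)}$. It *sees* the set $\mathcal N_j(t)$ of agents within distance $r$, including itself. As in [6],

$$
s_j(t+1)=e^{i\xi_j(t)}\operatorname{dir}\sum_{k\in\mathcal N_j(t)}s_k(t),\qquad x_j(t+1)=x_j(t)+v\,s_j(t+1).\tag{2.1}
$$

The variables $\xi_j(t)$ are independent and uniform on $[-\eta,\eta]$, where $0<\eta\le\pi$. By scaling, we take $r=1$ from now on.

### 2.2 Order and Traps

The order parameter is $\varphi(t)=n^{-1}|\sum_js_j(t)|$. Let $d_\theta(t)$ be the length of the shortest arc containing all headings.

**Definition 2.1.** A state is *weakly ordered* if $d_\theta<\pi$.

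In particular, every state with $\varphi>1-1/n$ is weakly ordered.

**Definition 2.2.** A *trap* is a nonempty open set of states from which no sequence of noises $|\xi_j(t)|\le\eta$ leads to a weakly ordered state.

With $c$ an absolute constant determined below, we use the following assumption.

**(A)** We have $0<\kappa<c$ and $L\ge11$. The number $n$ is odd and sufficiently large in terms of $\kappa$ and $L$, and $\kappa n\le v\le cn$.

## 3 Transform to the Design of a Program

We first describe an ideal motion, called *nominal*, in which a step with heading $u$ displaces an agent by a vector $w(u)$ of our choice, with $w(-u)=-w(u)$. We then show that high speed realizes these choices approximately.

Fix a large integer $T$ and put $\varepsilon=T^{-3}$. Choose a transcendental number $\zeta$ with $|\zeta|=1$ and $|\zeta-i|<\varepsilon$. For an angle $\alpha$ with $|\alpha-\pi/4|<\varepsilon$, put

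$$
\sigma_1=e^{i\alpha},\qquad \sigma_2=e^{i\alpha}\zeta,\qquad f_1=e^{i\pi/4},\qquad f_2=e^{3i\pi/4}.
$$

Thus $\sigma_h=f_h+O(\varepsilon)$. We also use a small length $\rho$.

The parameters are chosen in the order $T,\zeta,\rho,c,n,\alpha$. The first four are absolute. Constants in $O(\cdot)$ are absolute and independent of $T$.

### 3.1 The Colony

Agent $0$ is the *courier*. The other agents form the *colony*, which consists of four classes with

$$
|A|=|A'|=m,\qquad |B|=|B'|\in\{m,m+1\}.
$$

At even times their nominal data are as follows.

| Class | Center | Heading | Guide | Sign $\varsigma$ |
|---|---|---|---|---|
| $A$ | $0.45(-1+i)$ | $\sigma_1$ | $B$ | $+1$ |
| $B$ | $0.45(1+i)$ | $\sigma_2$ | $A$ | $+1$ |
| $A'$ | $0.45(-1-i)$ | $-\sigma_1$ | $B'$ | $-1$ |
| $B'$ | $0.45(1-i)$ | $-\sigma_2$ | $A'$ | $-1$ |

A point has *offset* $x$ relative to a class if it equals the center plus $\varsigma x$. Each class contains two single agents, called *markers*, and three *packets* of at least $m/4$ agents each. Their offsets are

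$$
g_\pm=0.01(i\pm1),\qquad p_1=-\rho,\quad p_2=0.1i\rho,\quad p_3=\rho.
$$

The centers form a square of side $0.9$ and diagonal greater than $1.27$. Hence each colony agent sees its own class, the class with the opposite heading, and its guide, but not the fourth class. The first two contributions cancel. Every class therefore adopts the heading of its guide, so $\sigma_1$ and $\sigma_2$ are exchanged at each step. We prescribe

$$
w(\sigma_1)=100\rho,\qquad w(\sigma_2)=-100\rho.\tag{3.1}
$$

The nominal colony then has period two.

### 3.2 The Courier

Put $\nu(\psi)=\sin\psi+i\cos\psi$, and consider *tilts* with $0.04\le|\psi|\le0.21$. For $\psi>0$ call $g_+$ the near marker and $g_-$ the far marker. For $\psi<0$ reverse these names.

The offsets below are within $0.02$ of $\nu(\psi)$, so they are at distance greater than $1.1$ from all other classes. A contact is *on axis $h$* if the class being visited has nominal heading $s=\pm\sigma_h$. Let $u$ be the courier's incoming heading. There are three kinds of contact.

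**Touch.** At offset $\nu(\psi)+0.01i$, the courier sees only the near marker. Its new heading is $\operatorname{dir}(u+s)$.

**Question.** Close to offset $\nu(\psi)+g$, where $g$ is the far marker, the courier sees the near marker and no packet. It may or may not see $g$. Its new heading is $\operatorname{dir}(u+ks)$, where the *answer* $k\in\{1,2\}$ is the number of markers seen.

These visibility statements follow by expanding squared distances, since $|\sin\psi|>0.01$ and $\cos\psi>|\sin\psi|$.

**Impact.** At offset $\nu(\psi)+x$ with $x=O(\rho)$, both markers are visible. The distance to packet $p$ is

$$
1+\langle\nu(\psi),x-p\rangle+O(\rho^2).\tag{3.2}
$$

We use $|\psi|\in[0.05,0.05+1/T]\cup[0.2,0.2+1/T]$, with $\psi>0$ on axis 1 and $\psi<0$ on axis 2. The packets have the following order, with consecutive distances differing by more than $0.04\rho$.

| Tilt near | $0.05$ | $-0.05$ | $0.2$ | $-0.2$ |
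|---|---|---|---|---|
| Packets, nearest first | $2,3,1$ | $2,1,3$ | $3,2,1$ | $1,2,3$ |

A *sure impact* takes $x=p-0.01\rho\,\nu(\psi)$. The courier then sees packet $p$ and the packets before it. A *test* takes $x=p$, where $p$ is not first. The earlier packets are visible, while the agents of $p$ may or may not be.

In either case the courier sees at least $m/4$ agents of heading $s$, and we define its new nominal heading to be $s$. By (3.1), its offset then changes by $200\rho\operatorname{sign}\psi$. By (3.2), at the next time it sees both markers and no packet. Their heading is now the guide's former heading $s'$, so the courier acquires heading $\operatorname{dir}(s+2s')$. We call this a *launch*. Up to sign there are two launch headings, one for each axis of the impact.

After a launch, touch or question, the courier makes a *flight* with its new heading $u$. To go from a contact point $P$ to a contact point $P'$ in $\ell\in\{2,3\}$ steps, prescribe

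$$
w(u)=\frac{P'-P+\delta b\pm L}{\ell},\qquad \delta=\frac vm.\tag{3.3}
$$

The vector $b$ is an optional *correction* of the courier's position error. Contact points have modulus at most $1.67$, and colony points have modulus at most $0.66$. At intermediate times the nominal courier is therefore at distance at least $L/3-2.33>1.3$ from the colony. The choice of $\ell$ selects the axis of the next contact.

### 3.3 Programs

A *cycle* runs from one launch to the next. A *program* consists of two finite rooted trees, one for each launch heading up to sign. Each vertex describes a flight and carries its nominal heading. It has one child if the flight ends in a touch, two if it ends in a question, and none if it ends in an impact.

A vertex may be used with either sign. Reversing all headings reverses both the displacements and the convention for offsets. Thus instructions that only shift the courier's offset relative to the current class work for all four classes.

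We impose one rule.

**(R)** The contact following a launch or question is a touch. After a launch, its axis is that of the preceding impact. After a question with answer $k$, its axis is $k$.

Inserting these touches at most doubles the length of a program. Fix $\omega=e^{i\chi}$ transcendental over $\mathbb Q(\zeta)$, with $0<\chi<0.1$. The five *entry headings*

$$
\sigma_1\omega^{\pm1},\qquad \sigma_2\omega^{\pm1},\qquad \sigma_1\omega^2
$$

will be used in Section 5.

**Lemma 3.1.** *For a program satisfying (R), the headings $\sigma_1,\sigma_2$, the headings of all vertices, and the entry headings are linearly independent over $\mathbb Q(i)$. None of the sums defining the vertex headings vanishes.*

The proof is in Appendix A.

**Lemma 3.2.** *Let $u_1,\dots,u_k\in\mathbb C$ be linearly independent over $\mathbb Q(i)$, and let $\beta>0$. There is $C=C(u_1,\dots,u_k,\beta,L)$ with the following property. For any $w_1,\dots,w_k\in\mathbb T$ and any interval $I$ with $Cv^{-1/2}\le|I|\le2\pi$, some $\alpha\in I$ satisfies*

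$$
\operatorname{dist}_{\mathbb T}(ve^{i\alpha}u_j,w_j)\le\beta\qquad(1\le j\le k).
$$

*Proof.* Along the curve $\alpha\mapsto(ve^{i\alpha}u_j)_j$, a nontrivial character of $\mathbb T^k$ has phase $(2\pi v/L)\operatorname{Re}(e^{i\alpha}z)$. Here $z$ is a nontrivial $\mathbb Z[i]$-combination of the $u_j$, so $z\ne0$. The van der Corput estimate [10, Chapter VIII] gives

$$
\Big|\int_I e^{i\lambda\cos(\alpha+\alpha_0)}\,d\alpha\Big|=O(\lambda^{-1/2})\qquad(|I|\le2\pi).
$$

Choose a real trigonometric polynomial with positive mean that is nonpositive outside the $\beta$-ball about zero, and translate it to $(w_j)$. Its integral along the curve is its mean times $|I|$, up to an error at most $C'v^{-1/2}$. This is positive when $C$ is large. ∎

The ratios of the nominal headings to $e^{i\alpha}$ will not depend on $\alpha$ or $v$. Under (A) we have $4\kappa\le\delta\le5c$. The two lemmas therefore let us choose $\alpha$, in any fixed subinterval of its allowed range, so that

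$$
vu=w(u)+o(\delta)\quad\text{in }\mathbb T\qquad(n\to\infty)\tag{3.4}
$$

simultaneously for all nominal headings.

### 3.4 The Error Equations

Denote nominal quantities by hats. Define position errors $y_j$ and velocity errors $q_j$ by

$$
x_j=\hat x_j+\delta y_j,\qquad s_j=\hat s_je^{i\phi_j},\qquad q_j=im\phi_j\hat s_j.
$$

We keep $y_j$ in $\mathbb C$, without reduction modulo the periods. The correction $b$ in (3.3) is added to $y_0$, rather than to the nominal position.

A colony agent that sees the courier in a contact on axis $h$ receives the *kick*

$$
k_j=\langle\hat s_0,\sigma_h\rangle f_h.
$$

Otherwise put $k_j=0$. Kicks do not depend on $\alpha$. A bar denotes the mean over a class.

**Lemma 3.3.** *Fix an absolute constant $Q$, and let $c$ be small enough in terms of the program and $\rho$. Assume (A), (3.4), and $\eta\le c/n$. Start at a launch with $|q_0|\le Q$. As long as $|q_j|\le Q$ in the colony and $|y_j-y_k|\le T^4$ for all agents, the courier follows the program and $q_0=O(1)$. Moreover,*

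$$
q_j(t+1)=\bar q_G(t)+k_j(t)+O(\varepsilon)\tag{3.5}
$$

*for each colony agent with guide $G$. Apart from the corrections to $y_0$, every agent satisfies*

$$
y_j(t+1)=y_j(t)+q_j(t+1)+O(\varepsilon).\tag{3.6}
$$

*Proof.* There are finitely many nominal contact configurations. For small $\delta$, every neighbor relation is nominal, except possibly those at nominal distance exactly one. We also take $c\le\varepsilon$, so $m|\xi_j|\le\varepsilon$.

Let $j$ belong to a class $X$ of heading $s$, with opposite class $X^*$ and guide heading $s'$. Since $|X|=|X^*|$, its neighbor sum is

$$
|G|s'+\bar q_G+\bar q_X+\bar q_{X^*}+\mathbf 1_{\{0\in\mathcal N_j\}}\hat s_0+O(1/m).
$$

Up to $O(\varepsilon)$, the new error $q_j$ is the projection of this sum onto $is'$. The vector $\bar q_G$ is parallel to $is'$. The vectors $\bar q_X,\bar q_{X^*}$ are parallel to $is$, and their projections are $O(\varepsilon)$. Finally, $is'=\pm s+O(\varepsilon)$. This proves (3.5). Expanding $vs_j$ and using (3.4) proves (3.6).

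At an impact, $\phi_0$ becomes the mean error of the agents seen, plus $O(1/m)$. When one marker is seen, $\phi_0$ becomes the average of the two angular errors, plus noise. This holds for large $n$ because the finitely many nominal sums are nonzero. When two markers are seen, the nominal sum has modulus at least one, so $|q_0|$ increases by at most $2Q+1$. By (R), every such increase is followed by an averaging. Hence $q_0=O(1)$. ∎

## 4 Analysis under Small Noise

Within a cycle, the courier's instructions may depend on all previous answers, since these determine the vertex of the tree. An impact erases this information from its heading. The first operation below preserves it in the courier's position.

**Lemma 4.1.** *If $\rho$ and then $c$ are sufficiently small, the following operations can be programmed under the conditions of Lemma 3.3.*

*(i) **Reading.** The tilt of an impact can encode any one of at most $T$ messages, each of which specifies that impact. The message is recovered in $O(\log T)$ steps after the launch.*

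*(ii) **Homing.** If $g$ is a marker and $|y_0-y_g|\le T^2$, then questions and corrections give $y_0-y_g=O(\log T)$ in $O(\log T)$ steps.*

*(iii) **Discharge.** Given a vector $b_g$ for each marker, one can give every marker total kick $-b_g+O(1)$, using $O(1+\max_g|b_g|)$ touches.*

*(iv) **Aiming.** Given $\gamma\in(0,1/2)$, one can use $O(\log(1/\gamma))$ touches to bring the kick of the next impact on axis $h$ within $\gamma$ of either prescribed vector $\pm f_h$.*

The proof is in Appendix B.

**Theorem 4.2.** *There are absolute constants $c,C>0$ such that, under (A) and $\eta\le c/n$, system (2.1) has a trap $U$. From every state in $U$, and for every noise sequence with $|\xi_j(t)|\le\eta$,*

$$
\varphi(t)\le C/n\quad\text{and}\quad d_\theta(t)>\pi\qquad\text{for all }t\ge0.
$$

*The neighbor graph is connected at least once in any three consecutive steps.*

*Proof.* We identify the quantities to be controlled, describe the program, and verify that it keeps them bounded.

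**Step 1: registers and slow variables.** A *shove* is a sure impact on a whole class. The program keeps a register $b_g\in\mathbb C$ for each of the eight markers. It adds to $b_g$ every kick received by $g$, except those from shoves.

For a class $X$ with markers $g_\pm$, and a packet agent $j\in X$, put

$$
F_X=y_{g_+}-b_{g_+},\qquad d_X=y_{g_-}-b_{g_-}-F_X,\qquad d_j=y_j-F_X.
$$

Thus $F_X$ is a reference point for the class, and the $d$'s describe its deformation. Put

$$
V=\bar q_A+\bar q_B,\qquad Z=F_A-F_B-\tfrac12(\bar q_A-\bar q_B).
$$

Define $V',Z'$ in the same way for $A',B'$, and put

$$
Y=F_A+F_B-F_{A'}-F_{B'}.
$$

Equations (3.5) and (3.6) give the following rules and their primed versions, with error $O(\varepsilon)$ per step.

- **(E1)** $V$ changes by $\bar k_A+\bar k_B$. This is $O(1/m)$ except at impacts.
- **(E2)** $F_A+F_B$ changes by $V$, plus the kick of any shove on $A$ or $B$.
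- **(E3)** A shove with kick $k$ changes $Z$ by $k/2$ if applied to $A$, and by $-k/2$ if applied to $B$. At other times $Z$ changes by $(\bar k_B-\bar k_A)/2$.
- **(E4)** $d_X$ is constant. The variable $d_j$ changes by $k_j$, except that shoves leave it unchanged.

For (E3), observe that $\bar q_A-\bar q_B$ changes sign at each step and then receives $\bar k_A-\bar k_B$.

**Step 2: the cycles.** A *plan* is a list of at most $N$ impacts, where $N$ is an absolute constant fixed in Step 4. Put $\gamma=10^{-3}/N$. Each cycle proceeds as follows.

1. Read the message. It specifies the last impact, the registers, and the remaining plan. Enter the kicks made since that impact in the registers.
2. If the plan is empty, perform the survey of Step 3 and form a new plan.
3. Discharge the registers to size $O(1)$.
4. Home on the marker $g_+$ of the next class $X$ in the plan, and aim with accuracy $\gamma$.
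5. Perform the next impact. Its tilt encodes the new message, with the updated registers rounded to $\gamma\mathbb Z[i]$.

At every impact the registers have size $O(\log T)$. Hence there are $O((\log T)^{16})\le T$ messages. Also, at the impact,

$$
y_0-F_X=O(\log T).\tag{4.1}
$$

Apart from the survey, a cycle takes $O(\log T)$ steps. A *round* begins at a launch whose plan is empty and ends at the next such launch.

**Step 3: the survey.** Let $\tilde y_0$ be $y_0$ minus the sum of the corrections made since the survey began. This quantity changes by $O(1)$ per step. After homing on $g$, the known sum of corrections equals $y_g-\tilde y_0+O(\log T)$. Thus a *tour*, which homes on all eight markers in turn, determines every $F_X-\tilde y_0$ and $d_X$ to within $O(\log T)$.

The survey consists of a tour, a wait, a second tour, a discharge, and a third tour. During the wait, the courier makes $T$ consecutive touches on one marker of $A$, all on axis 1 and two steps apart.

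Write $V=V_1f_1+V_2f_2$. When that marker is touched, its velocity error is $V_2f_2+O(\varepsilon T)$. Each touch halves both the nominal angle and the difference of angular errors between the courier and the marker. Thus the wait changes $\tilde y_0$ by $2TV_2f_2+O(1)$. By (E1) and (E2), the changes during the wait satisfy

$$
\Delta(F_A+F_B-2\tilde y_0)=2T(V_1f_1-V_2f_2)+O(1),
$$

$$
\Delta Y=2T(V-V')+O(1).
$$

The first two tours therefore determine $V,V'$ to within $O(\log T/T)$. The third determines $Y,Z,Z'$ and each $d_X$ to within $O(\log T)$. Denote these estimates by asterisks.

The time $\tau$ from the start of the round to the end of the survey satisfies

$$
2T\le\tau\le H,
$$

where $H=C_1T$ for an absolute constant $C_1$.

**Step 4: the plan.** Let $\Lambda=\mathbb Zf_1+\mathbb Zf_2$. To shove by $a\in\Lambda$ means to perform the corresponding shoves with kicks approximately $\pm f_h$. We make four adjustments.

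*Velocities.* Shove both $A$ and $B$ by $a\in\Lambda$, where

$$
|V^*+2a+Y^*/H|\le\sqrt2.
$$

Shove both $A'$ and $B'$ by $a'\in\Lambda$, where $|V'^*+2a'|\le\sqrt2$.

*Distances between guides.* Choose $a''\in\Lambda$ within $0.71$ of $-4\operatorname{dir}Z^*$. Shove $A$ by $a''$ and $B$ by $-a''$. Treat $A',B'$ in the same way using $Z'^*$.

*Second markers.* In each class, add $\operatorname{dir}d_X^*$ to $b_{g_-}$.

*Packets.* Put $\psi_p=0.2$ for packet 2, and $\psi_p=0.05$ for packets 1 and 3. Packet $p$ is not first at either tilt $\pm\psi_p$. For every class, packet $p$ and axis $h$, use the corresponding tilt to perform:

- two tests on $p$, with kick $-\varsigma f_h$;
- a sure impact on $p$ and all earlier packets, with kick $\varsigma f_h$;
- a sure impact on the earlier packets alone, with kick $\varsigma f_h$.

These four impacts give zero net kick to the other packets, up to aiming errors. An agent of $p$ receives $-\varsigma f_h$ if seen in both tests, $\varsigma f_h$ if seen in neither, and zero otherwise.

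We omit the velocity adjustment on branches where $|V^*+Y^*/H|>28$ or $|V'^*|>28$. The bounds below show that these branches never occur. The plan then has at most an absolute number $N$ of impacts. This defines a finite program. Its trees, and its headings divided by $e^{i\alpha}$, depend only on $T$ and $\zeta$.

**Step 5: the invariant.** For an agent $j$ in packet $p$, put

$$
\nu_1=\nu(\psi_p),\qquad \nu_2=\nu(-\psi_p),\qquad \ell_h(j)=\langle\varsigma d_j,\nu_h\rangle.
$$

We claim that the following bounds hold at the start of every round if they hold at the start of the first:

$$
|V'|\le5,\qquad |V+Y/H|\le5,\qquad |Y|\le11H,\tag{4.2}
$$

$$
|Z|,\ |Z'|,\ |d_X|,\ |\ell_h(j)|\le\sqrt T.\tag{4.3}
$$

We also require $|y_0-F_X|\le\sqrt T$ for the class just hit. This is restored by (4.1).

By (4.2) and (E1), $|V|$ and $|V'|$ are at most $16+2N$ throughout the round. Their two summands are nearly perpendicular, so (3.5) gives $|q_j|\le Q:=20+2N$ in the colony. The round has length $O(T)$. Hence differences of position errors are $O(T)$, except that the courier's error may reach $O(T^2)$ during homing. For large $T$, induction over the steps justifies all uses of Lemmas 3.3 and 4.1.

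Aiming errors, rounding, and the $O(\varepsilon)$ terms contribute less than $0.01$ per round to each of $V,V',Z,Z',d_X,d_j$.

By (E2), the final value of $Y$ is $Y+\tau(V-V')+O(\log T)$. Its modulus is at most

$$
(1-\tau/H)\,11H+10\tau+O(\log T)\le11H.
$$

It also differs from $Y^*$ by $O(\log T)$.

The packet adjustment gives each class a net mean kick of modulus at most $\sqrt2$, apart from the errors just counted. Thus the final values of $|V+Y/H|$ and $|V'|$ are at most

$$
\sqrt2+2\sqrt2+0.01+O(\log T/T)<5.
$$

This proves (4.2).

Each quantity in (4.3) changes by $O(1)$ during the round. It therefore suffices to show that its modulus decreases whenever it starts above $\sqrt T/2$.

For $Z$, the estimate then has direction $\operatorname{dir}Z+O(\log T/\sqrt T)$. By (E3), the change in $Z$ is within $0.71+\sqrt2+0.1<3$ of $-4\operatorname{dir}Z$. Hence $|Z|$ decreases, and the same argument applies to $Z'$. Likewise, the change in $d_X$ is within $0.1$ of $-\operatorname{dir}d_X$.

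Finally, a test with tilt $\psi$ sees agent $j$ exactly when

$$
|\nu(\psi)+\delta\varsigma(y_0-y_j)|\le1.
$$

The tilt differs from $\pm\psi_p$ by at most $1/T$. By (4.1), if $|\ell_h(j)|>\sqrt T/2$ at the start of the round, both tests on axis $h$ see $j$ when $\ell_h(j)>0$, and neither sees it when $\ell_h(j)<0$. Whatever happens on the other axis, $|\ell_h(j)|$ decreases by at least

$$
\langle f_h,\nu_h\rangle-|\langle f_{3-h},\nu_h\rangle|-0.01=\sqrt2\sin\psi_p-0.01>0.
$$

This proves (4.3).

**Step 6: the trap.** Take the nominal launch following a shove of $A$ on axis 1, whose message has zero registers and an empty plan. Let $U$ consist of the states with

$$
|y_j|<2,\qquad |q_j|<2\qquad\text{for all }j.\tag{4.4}
$$

This set is open and satisfies the initial bounds of Step 5. The program therefore runs forever, for every permitted noise sequence.

The nominal colony headings sum to zero, and every angular error is $O(1/m)$. Hence $|\sum_js_j|=O(1)$. Headings close to each of $\pm f_1,\pm f_2$ are always present, so $d_\theta>\pi$. The colony is always connected, and each flight of the courier lasts at most three steps. ∎

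**Remark 4.3.** Chen proves that uniform joint connectivity almost surely fails when $L>2r$ and $\eta>\pi/2-\pi/n$ [6, Section 5]. Theorem 4.2 shows that this statement, too, cannot be extended to every $\eta>0$.

## 5 Results for Arbitrary Initial States

A trap might be irrelevant to an ordered flock if the flock could never enter it. The next lemma excludes this possibility.

**Lemma 5.1.** *There is $L_0(\kappa)$ with the following property. Assume (A), $L\ge L_0(\kappa)$, and $\kappa/n\le\eta\le c/n$. The trap $U$ of Theorem 4.2 can be chosen so that, for some $t_*<\infty$ and $p_*>0$, the system enters $U$ within $t_*$ steps with probability at least $p_*$ from every weakly ordered state.*

The proof is in Appendix C.

**Theorem 5.2.** *Assume (A), $L\ge L_0(\kappa)$, and $\kappa/n\le\eta\le c/n$. For every initial state,*

$$
P\big(d_\theta(t)<\pi\text{ for infinitely many }t\big)=0.
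$$

*Every stationary distribution gives probability zero to the weakly ordered states. From every weakly ordered initial state, there is positive probability that $\varphi(t)\le C/n$ for all sufficiently large $t$.*

*Proof.* Let $\tau_1$ be the first weakly ordered time, and let $\tau_{k+1}$ be the first such time after $\tau_k+t_*$. Lemma 5.1, Theorem 4.2, and the strong Markov property give

$$
P(\tau_{k+1}<\infty)\le(1-p_*)P(\tau_k<\infty).
$$

The expected total number of weakly ordered times is therefore at most $(t_*+1)/p_*$, uniformly in the initial state. This proves the first two assertions. The last follows by entering $U$. ∎

Larger noise reverses the conclusion.

**Theorem 5.3.** *For every $L>0$ there is $C(L)$ such that, for all $n\ge2$ and $v>0$, if $C(L)v^{-1/2}\le\eta\le\pi$, then from every initial state, almost surely,*

$$
\liminf_{t\to\infty}d_\theta(t)=0,\qquad \limsup_{t\to\infty}\varphi(t)=1.
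$$

*Proof.* Take $C(L)\ge\pi$, so that $v\ge1$ and $\eta\ge1/v$. Apply Lemma 3.2 with $u_1=1$ and $\beta=1/4$. Whatever its local average, each agent has a noise value of modulus at most $\eta/2$ that takes it within $1/4$ of the origin. Every noise within $1/(12v)$ of that value takes it within $1/3$.

Thus, with probability bounded below independently of the state, the next neighbor graph is complete. All local averages then coincide. For any $\beta>0$, one more step gives $d_\theta<\beta$ with probability bounded below. By the Markov property this occurs infinitely often. Let $\beta$ decrease to zero along a sequence. ∎

**Remark 5.4.** Under (A), Theorem 5.3 applies at amplitudes of order $n^{-1/2}$. Theorems 5.2 and 5.3 thus concern the same $n,v,r,L$, and only the noise differs. Theorem 5.2 also excludes the recurrent synchronized turns that [6] establishes for every $L>0$ at large noise. Chen's periodic theorem on switching between order and disorder has an additional lower bound on $L$ in terms of $v$. Our parameters do not satisfy that bound, so we make no claim about its extension.

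## 6 Conclusion

Bounded noise does not always bring a finite Vicsek flock back to order. At high speed on a torus, the alignment rule supports a disordered structure that repairs every permitted perturbation. In a range of small noise amplitudes and a large enough box, an ordered flock can fall into this structure, and order almost surely occurs only finitely often. Larger noise restores recurrence.

The required populations and capture times are enormous, so we do not expect this mechanism to appear in simulations. The cases of open boundaries and of speeds below the box size remain open. So do the behavior between amplitudes of order $1/n$ and $n^{-1/2}$, and the accessibility of the trap as $\eta\to0$ with all other parameters fixed. Any positive version of the periodic conjecture must restrict the parameters.

## Appendix A. Proof of Lemma 3.1

Divide all headings by $e^{i\alpha}$, so that the class headings are $\pm1,\pm\zeta$. Extend the order of vanishing at $\zeta=0$ from $\overline{\mathbb Q}(\zeta)$ to a valuation $\operatorname{ord}$ on its algebraic closure in $\mathbb C$.

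Suppose $|u|=|s|=1$, $\operatorname{ord}u\ne\operatorname{ord}s$, and $k\in\{1,2\}$. Then $u+ks\ne0$, and $u_k=\operatorname{dir}(u+ks)$ satisfies

$$
u_k^2=us\,\frac{u+ks}{s+ku}.
$$

The fraction has order zero. Its residue is $k$ if $\operatorname{ord}u>\operatorname{ord}s$, and $1/k$ otherwise. Consequently,

$$
\operatorname{ord}u_k=\tfrac12(\operatorname{ord}u+\operatorname{ord}s),\tag{A.1}
$$

and $(u_2/u_1)^2$ has residue $2$ or $1/2$.

Both launch headings have order $1/2$. By induction, all vertex headings have order in $(0,1)$, and all defining sums are nonzero.

Record the contacts after a launch by digits $b_1,\dots,b_j$, using 0 for axis 1 and 1 for axis 2. By (A.1), the resulting order has binary expansion

$$
0.b_jb_{j-1}\cdots b_11.
$$

Thus the order determines the word. By (R), two distinct vertices have the same word only if they are the two roots or the two children of one question.

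For two children of one question, every nontrivial $\mathbb Q(i)$-combination has their common order, because $\sqrt2\notin\mathbb Q(i)$. The roots are

$$
\frac{1+2\zeta}{|1+2\zeta|},\qquad \frac{\zeta+2}{|1+2\zeta|}.
$$

Every nontrivial combination of them has order $1/2$ or $3/2$. Finally, $1$ and $\zeta$ have orders 0 and 1.

Group the terms of a proposed linear relation accordingly. The nonzero groups have distinct orders, so their sum cannot vanish. This proves independence of the class and vertex headings. They are all algebraic over $\mathbb Q(\zeta)$. Comparing powers of the transcendental number $\omega$ shows that adjoining the entry headings preserves independence. ∎

## Appendix B. Proof of Lemma 4.1

We insert the touches required by (R) throughout.

**(i)** Assign distinct tilts to the messages, each in the interval required by its impact. The launch heading determines the sign of the tilt. Suppose it is positive, the other case being symmetric.

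The launch offset is $\nu(\psi)+O(\rho)$. Without knowing the message or the class, the courier can shift this to $\nu(\psi)+\Delta+O(\rho)$ for a prescribed $\Delta$. The choice $\Delta=0.01i$ produces a touch.

To compare $\psi$ with a threshold $\psi_*$ strictly between two consecutive code values, take $\Delta=g_-+\mu\nu'(\psi_*)$. The squared distance to $g_-$ is

$$
1+2\mu\sin(\psi-\psi_*)+\mu^2+O(\rho).
$$

Choose $\mu>0$ small compared with all gaps between codes and thresholds, and then choose $\rho$ and $c$ smaller still. This contact is a question whose answer determines whether $\psi<\psi_*$. Bisection recovers the message in $O(\log T)$ questions. The message determines the class and the exact nominal position.

**(ii)** Choose two tilts of modulus $0.05$ and $0.2$ for which $g$ is the far marker. Let $n_1,n_2$ be the corresponding vectors $\varsigma\nu(\psi)$. They are linearly independent. Put $z=y_0-y_g$.

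In the question at offset $g+\nu(\psi)$ with normal $n_h$, the marker $g$ is seen exactly when

$$
2\langle n_h,z\rangle+\delta|z|^2\le0.
$$

For $\delta\le T^{-8}$, this determines the sign of $\langle n_h,z\rangle$ unless its modulus is at most one.

Suppose $|\langle n_1,z\rangle|\le R+E$. Make a correction perpendicular to $n_2$ that changes this coordinate by $R/2$ in the direction indicated by the answer. Since $z$ drifts by $O(1)$ between questions, the new bound is $R/2+E+O(1)$.

Starting with $R=2T^2$, we obtain $\langle n_1,z\rangle=O(\log T)$ after $O(\log T)$ questions. Repeat with the normals exchanged. The first coordinate drifts by only $O(\log T)$, so finally $z=O(\log T)$. Throughout, $z=O(T^2)$.

**(iii)** Repeatedly touch one marker when its heading is $s=\varsigma\sigma_h$. The angle between the courier and $s$ halves each time. Thus $j$ touches give total kick $j\varsigma f_h+O(1)$. Call this a forward run.

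For the reverse direction, alternate between this marker and a marker with heading $-s$. The incoming angle follows the contraction $\beta\mapsto\pi-\beta/2$, whose fixed point is $2\pi/3$. Hence $j$ pairs of touches give kicks $-\frac j2\varsigma f_h+O(1)$ to the first marker and $\frac j2\varsigma f_h+O(1)$ to the second. A forward run on the second cancels its kick up to $O(1)$.

We can therefore change either coordinate of any marker's total kick by a prescribed amount, in linear time and with $O(1)$ errors on the markers. Apply this to all sixteen coordinates.

**(iv)** Make a forward run on a marker with the desired heading $\pm\sigma_h$. After $j$ touches, the courier's nominal heading is within angle $\pi2^{-j}$ of it. ∎

## Appendix C. Proof of Lemma 5.1

**Step 1: entry states.** Consider the nominal shove preceding the launch that defines $U$. Divide each class into two groups whose sizes differ by at most one, using the same sizes in opposite classes. If the class has nominal heading $s$, give its groups headings $s\omega$ and $s\omega^{-1}$. The courier forms a ninth group, with heading $\sigma_1\omega^2$.

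An *entry state* has these headings and has every position within $\delta/2$ of its nominal value. The heading sums of opposite classes cancel exactly. The sum over a class $X$ differs from $|X|s\cos\chi$ by at most $\sin\chi$. All neighbor relations have positive margins, since the impact is sure. After one step, therefore,

$$
|q_j|\le\frac{1+\sin\chi}{\cos\chi}+O(\varepsilon)<1.2,\qquad |y_j|<1.8.
$$

By (4.4), every state sufficiently close to an entry state moves into $U$.

**Step 2: routes.** A *route* is a finite sequence of states satisfying the position update in (2.1) and the following condition. At each time before the last, the agents split into groups at mutual distance at least 2, and the present and next headings of each group lie in an arc of length $\eta/2$.

Suppose the system starts at the positions of a route, with headings within $\beta$ of it. If $\beta$ is small in terms of the route's length and the system parameters, different groups cannot interact while all headings remain this close. Each local average lies in the corresponding arc enlarged by $\beta$. The probability of remaining within $\beta$ for one more step is therefore at least $(\beta/\eta)^n$.

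From a weakly ordered state, we can first bring all headings within $\beta$ of the midpoint $\theta_*$ of their covering arc, as in [6]. An agent whose local average is farther than $\eta/2$ from $\theta_*$ receives noise toward $\theta_*$ of size between $\eta/4$ and $\eta/2$. Every other agent is placed within $\beta$ of $\theta_*$. Local averages remain in the covering arc. This takes at most $2\pi/\eta+2$ steps and has probability bounded below.

It remains to construct a route of uniformly bounded length from any state with a common heading to an entry state.

**Step 3: arranging the groups.** A common heading can be rotated slowly along a route. At common heading 1, an agent can use an individual deviation $b$ with $|b|\le\eta/4$. At common heading $i$, it can use another deviation $b'$. The resulting extra displacements

$$
v(e^{ib}-1)+iv(e^{ib'}-1)
$$

cover a neighborhood of zero. Repeating each stage sufficiently often gives every displacement on the torus.

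We can thus arrange the nine groups in their required internal shapes, with a common heading and arbitrarily prescribed centers. Each group has radius less than $0.02$. From now on all agents in a group share a heading, and it suffices to keep the centers at mutual distance at least 3.

**Step 4: avoiding collisions.** Put

$$
a=\kappa^2/10,\qquad J=\lceil513/a\rceil,\qquad M=2aJ^2+3.
$$

Choose an even $K\ge4J$ with $1024(2J+1)(M+2)<aK^2$, and put

$$
L_0=4aK^2+20(M+5)(J+1).
$$

Start with centers at mutual distance at least $M+1$. Prescribe reference angles that are constant for the first $K$ steps, then change by at most $a/v$ per step until they reach the entry headings, and then remain constant. We modify them to avoid collisions.

Define

$$
B(t)=t^2(K-t)^2/K^2\quad(0\le t\le K),
$$

and set $B=0$ elsewhere. This function is continuously differentiable, with $|B''|\le2$ almost everywhere. On $[0,K]$ it satisfies

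$$
\tfrac14\min(t,K-t)^2\le B(t)\le\min(t,K-t)^2.
$$

A *bump* of size $b\in[0,a]$ adds a time translate of $b(B(t)-B(t-1))/v$ to a group's angle. During the bump, the center is displaced by $bB(t)$ along a fixed lateral direction, up to $o(1)$ as $n\to\infty$. Afterwards the heading is unchanged and the remaining displacement is $o(1)$.

Let $D\le M+1$. By the choice of $L_0$, the values of $b$ that put the center within $D$ of a given point at a given time lie in an interval of length at most

$$
2(D+1)/B(t).\tag{C.1}
$$

Process the blocks $[jK,(j+1)K]$ in chronological order. For each block, perform the following two operations. In each operation, treat the groups successively and avoid those already treated.

First use bumps centered at $(j+1)K$ to make all distances at least $M+1$ within $J$ steps of that time. There $B\ge K^2/64$. By (C.1), the excluded sizes have total length at most

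$$
1024(2J+1)(M+2)/K^2<a.
$$

Next use bumps supported on the block to make all distances at least 3 at times more than $J$ from its ends. The excluded sizes have total length at most

$$
512\sum_{t>J}t^{-2}<a.
$$

Within $J$ steps of either end, these bumps move each center by at most $aJ^2+o(1)$. The distances there remain at least $M+1-2aJ^2-o(1)>3$.

Neither operation changes earlier blocks. The resulting angle changes by at most $5a/v\le\eta/2$ per step, as a route requires.

**Step 5: reaching the prescribed positions.** Choose an allowed $\alpha_0$ for which the directions perpendicular to the five entry headings have irrational slopes. Lines in these directions are dense in $\mathbb T$. Hence there are a length $S$ and an interval $I$ about $\alpha_0$ such that, for every $\alpha\in I$, segments of length $S$ in these directions are $\kappa$-dense. Both $S$ and $I$ depend only on $\kappa$ and $L$.

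Choose $\alpha\in I$ in (3.4), prescribing the displacements $j(M+5)$, $j=1,\dots,5$, for the five entry headings. The nine groups then have distinct nominal displacements, all multiples of $M+5$.

Run Step 4 until the reference headings are the entry headings. Choose a final time $t_0$, one step after a block boundary, a sufficiently large number of blocks later. This number depends only on $\kappa$ and $L$.

After the bumps already chosen have ended, and before the last block, add to each reference path a lateral shift of length at most $S$. Spread it smoothly over these blocks, so that the angle changes by at most $a/v$ per step and returns to the entry heading. By density, choose the shift to put the center within $\kappa+o(1)$ of its target at time $t_0$.

Apply Step 4 to the remaining blocks, omitting its first operation in the last block. Only boundedly many bumps remain, so they change the final positions by $o(1)$.

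The omitted operation is unnecessary. For $1\le j\le J+1$, each center at time $t_0-j$ is, before the last block's bumps, within $\kappa+o(1)$ of its target minus $j$ times its prescribed displacement. The targets are within $2.4$ of each other. By the choice of the displacements and $L_0$, these centers are more than $M+1$ apart.

Since $\kappa\le\delta/4$, the route ends in an entry state. Its length is bounded independently of the initial state. Steps 1 and 2 now give $t_*$ and $p_*$. ∎

## References

1. Y. Duan, H. Chaté, B. Mahault and X.-q. Shi, Coexistence phase of the two-dimensional Vicsek model, arXiv:2610.26561, 2026.
2. T. Vicsek, A. Czirók, E. Ben-Jacob, I. Cohen and O. Shochet, Novel type of phase transition in a system of self-driven particles, *Phys. Rev. Lett.* 75 (1995), 1226–1229.
3. A. Jadbabaie, J. Lin and A. S. Morse, Coordination of groups of mobile autonomous agents using nearest neighbor rules, *IEEE Trans. Automat. Control* 48 (2003), 988–1001.
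4. Z. Liu and L. Guo, Synchronization of multi-agent systems without connectivity assumptions, *Automatica* 45 (2009), 2744–2753.
5. G. Chen, Z. Liu and L. Guo, The smallest possible interaction radius for synchronization of self-propelled particles, *SIAM Rev.* 56 (2014), 499–521.
6. G. Chen, Small noise may diversify collective motion in Vicsek model, *IEEE Trans. Automat. Control* 62 (2017), 636–651; arXiv:1412.0556.
7. W. Su, Y. Yu and G. Chen, Noise-driven synchronization of Vicsek model in mean, arXiv:2502.13993, 2025.
8. B. Chazelle, Natural algorithms and influence systems, *Commun. ACM* 55(12) (2012), 101–110.
9. P. Gács, Reliable cellular automata with self-organization, *J. Stat. Phys.* 103 (2001), 45–267.
10. E. M. Stein, *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*, Princeton University Press, 1993.
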